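# Rules and Active Rules in Triangular Fuzzy Systems: Optimal Orders Below Smoothness 2n

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Wang and Mendel proved that fuzzy systems with product inference and centroid defuzzification are universal approximators. This paper determines how accurate such systems can be with triangular membership functions, $n\ge2$ inputs, $K$ rules, and at most $A$ rules active at any input. The triangles and output centers are free, and the error is the worst uniform error over a Hölder ball of smoothness $s$. For $s\le3$, the optimal order $K^{-s/n}$ is attained with $A$ independent of $K$. For $3<s<2n$ and $A$ above a constant, the optimal error is $K^{-s/n+\exp(-\Theta(A))}$ up to constant factors. Hence $\Theta(\log\log K)$ active rules are necessary and sufficient for the order $K^{-s/n}$. The threshold $s=3$ is due to the division in the defuzzifier: it drops to $s=2$ when the firing strengths have a constant sum. For $s\ge2n$ and unrestricted $A$, the optimal error is $K^{-2}$ up to a logarithmic factor, which is not determined. All constants depend on $n$ and $s$.

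## I. INTRODUCTION

A fuzzy controller or predictor has two costs. The number $K$ of rules determines its memory, and the number $A$ of simultaneously active rules determines how many terms are combined in each output. A designer needs to know what accuracy a given pair $(K,A)$ permits.

Wang and Mendel [1, Theorem 1] showed that the mappings

$$
f(x)=\frac{N(x)}{D(x)}=\frac{\sum_{i=1}^K \bar y^i\prod_{j=1}^n m_j^i(x_j)}{\sum_{i=1}^K\prod_{j=1}^n m_j^i(x_j)} \tag{1}
$$

approximate every continuous function on a box. Their theorem gives no bound on $K$. They observed separately [1, Lemma 3] that a table of triangular fuzzy sets, the shape used in their applications, has at most $2^n$ active rules.

Later work extended universality to other inference schemes [2] and to derivatives [3], and gave sufficient rule counts [4]. Moser [5] showed that a bounded number of rules cannot suffice. For triangular tables, the standard quantitative result is the second-order accuracy of Zeng and Singh [6], which gives error $O(K^{-2/n})$. One table can do no better, however smooth the target. Several simultaneous tables [7] and rules with individually chosen fuzzy sets [8] have long been used in practice. Layered rule systems such as [9] save rules by leaving the form (1).

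The closest earlier work is on sparse grids [10], [11]. Sums of $K$ products of triangles approximate sufficiently smooth functions with error $O(K^{-2}(\log K)^{3(n-1)})$. Optimized index sets remove logarithms for suitable smoothness classes [12], and tensor-product bases are known to be efficient for isotropic classes [13]. The combination technique [14] assembles a sparse grid from a polylogarithmic number of full grids. A fixed number of grids or partitions can already improve on a single one [15], [16]. These results concern sums. They give no lower bounds for the quotient (1), whose denominator may depend on the target.

The question studied here is the following: *what is the best accuracy of (1) with $K$ triangular rules, of which at most $A$ are active at a time?* We answer it for smoothness $s<2n$ and $A$ above a constant. When $A$ is unrestricted, our upper bounds are adaptations of sparse-grid estimates. The contribution is the dependence on $A$, which to our knowledge is new, and which has three parts:

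1. For $s<2n$, a pool of $O(\log\log K)$ ordinary tables attains the order $K^{-s/n}$.
2. For $3<s<2n$, no choice of triangles attains this order with $o(\log\log K)$ active rules.
3. For $2<s\le3$, a bounded number of active rules suffices, but only if the denominator is allowed to vary.

Section II describes the pooling procedure. Section III states the results. Section IV converts them to rule counts in two examples, and Section V concludes. All proofs are in Appendix I.

## II. GENERATING FUZZY RULES ON SEVERAL TABLES

Let $Q=[0,1]^n$ with $n\ge2$. Other boxes reduce to this one by scaling. Write $\|\cdot\|$ for the uniform norm on $Q$.

For $s>0$, put $s_0=\lceil s\rceil-1$. Let $\|g\|_s$ be the maximum of the uniform norms of the partial derivatives of $g$ of order at most $s_0$, and of the Hölder constants, with exponent $s-s_0$, of those of order $s_0$. Distances are taken in the maximum norm. Let $B^s=\{g:\|g\|_s\le1\}$. The letters $c$ and $C$ denote positive constants that depend only on $n$ and $s$ and may change between occurrences.

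For $k\in\mathbb N^n$, where $0\in\mathbb N$, put $|k|=\sum_jk_j$ and $\omega(k)=\max_jk_j-\min_jk_j$. Inequalities between multi-indices are componentwise. Suppose that $0<s<2n$, and set

$$
\beta=s/n,\qquad \kappa=\min(\beta,2-\beta),\qquad \theta=\kappa/(2\beta)\le1/2 .
$$

The procedure has two parameters, an integer $p\ge1$ and a power of two $T$ with $1\le T\le p$.

### Step 1—Define the Tables

For $\ell\in\mathbb N^n$, *table $\ell$* places a triangle at each multiple of $2^{-\ell_j}$ on the $j$th axis, with its feet at the neighboring multiples. It has one rule for each combination of triangles, hence at most $2^{n+|\ell|}$ rules.

The firing strengths of a table sum to one, and at most $2^n$ of them are nonzero at any point. They span the space $V_\ell$ of continuous functions that are multi-affine (affine in each variable) on each grid cell. If $k\le\ell$, then $V_k\subset V_\ell$.

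### Step 2—Select a Few Tables

We use an index set of the kind introduced in [12]:

$$
\Lambda_p=\{k\in\mathbb N^n:\ |k|+\theta\,\omega(k)\le np\}. \tag{2}
$$

Put $p_0=\lfloor\theta p/(16n^2)\rfloor$. We assign a table $\ell(k)$ to each $k\in\Lambda_p$.

If $\max_jk_j<p+T$, let $\ell(k)=(p+T,\dots,p+T)$. Otherwise, let $v\ge T$ be the power of two with $v\le\max_jk_j-p<2v$, and set

$$
w=\frac{\theta v}{2n},\qquad k_j'=\max(k_j,\ p-2nv,\ p_0),\qquad
\ell_j(k)=p+\Big\lfloor w\Big\lceil\frac{k'_j-p}{w}\Big\rceil\Big\rfloor. \tag{3}
$$

Thus an index is rounded more coarsely the farther it lies from the diagonal. Let $L$ be the number of distinct tables selected.

### Step 3—Form Differences of the Data

Let $I_k$ be interpolation from $V_k$ at the nodes of table $k$. In one variable, put $\Delta_0=I_0$ and $\Delta_k=I_k-I_{k-1}$ for $k\ge1$. In $n$ variables, put $\Delta_k=\Delta_{k_1}\otimes\cdots\otimes\Delta_{k_n}$. The function $\Delta_kg\in V_k$ is computed from the data pairs $(x;g(x))$ at the nodes of table $k$.

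### Step 4—Assign the THEN Parts

Let $k^0=(p_0,\dots,p_0)$. For each selected table $\ell$, form

$$
u_\ell=I_{k^0}g+L\sum_{k\in\Lambda_p,\ k\not\le k^0,\ \ell(k)=\ell}\Delta_kg . \tag{4}
$$

The output center of a rule in table $\ell$ is the value of $u_\ell$ at the peak of that rule.

### Step 5—Pool the Tables and Defuzzify

Put all the rules into one rule base and apply (1). The denominator is the constant $L$. The proof of Lemma 2 shows that the output is

$$
f=S_pg:=\sum_{k\in\Lambda_p}\Delta_kg . \tag{5}
$$

The procedure needs no iterative training. Its IF parts do not depend on $g$, and it samples $g$ only at the peaks of its rules.

## III. TRIANGULAR FUZZY SYSTEM AS AN OPTIMAL APPROXIMATOR

We compare this procedure with all triangular systems of the same cost. Let $F(K,A)$ be the family of mappings (1) that satisfy the following assumptions.

*AS.1:* Each $m^i_j$ is a triangle with vertices $(x_-,0)$, $(x_0,1)$, $(x_+,0)$. The real numbers $x_-<x_0<x_+$ are chosen freely for each rule and each input.

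*AS.2:* The output centers $\bar y^i$ are arbitrary real numbers, and $D>0$ on $Q$.

*AS.3:* There are at most $K$ rules. At every $x\in Q$, at most $A$ of them are *active*, meaning that $\prod_jm^i_j(x_j)\ne0$.

*Definition:* The optimal worst-case error is

$$
E_s(K,A)=\sup_{g\in B^s}\ \inf_{f\in F(K,A)}\|g-f\| .
$$

We write $E_s^0(K,A)$ for the same quantity when $D$ is required to be constant on $Q$.

The first two lemmas analyze the procedure of Section II.

*Lemma 1:* If $0<s\le2n$, then $\|\Delta_kg\|\le C\,2^{-\beta|k|-\kappa\omega(k)}\|g\|_s$. For $s=2n$, this is read with $\beta=2$ and $\kappa=0$.

*Lemma 2:* If $0<s<2n$, Steps 1–5 select $L\le C(1+\log_2(p/T))$ tables with at most $C2^{n(p+T)}$ rules in total. At most $2^nL$ rules are active at a point, the output is (5), and

$$
\|g-S_pg\|\le C2^{-sp}\|g\|_s .
$$

Every triangle has base at most $C2^{-cp}$. Every output center is within $C2^{-cp}\|g\|_s$ of the value of $g$ at the peak of its rule.

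By the last two assertions, each generated rule can still be read as a local and nearly correct statement about $g$. The next lemma limits what any system can do.

*Lemma 3:* For all $s>0$ and $K,A\ge1$, we have $E_s(K,A)\ge c\max(K^{-s/n},K^{-2})$.

The remaining two lemmas concern the number of active rules.

*Lemma 4:* Let $2<s\le3$ and $g\in B^s$. For every integer $M\ge1$, there is $f\in F(CM^n,C)$ with $\|g-f\|\le CM^{-s}$.

*Lemma 5:* Let $s>3$. There are an integer $C_1$ and a number $\Gamma>1$, depending only on $n$ and $s$, with the following property. If $A\ge1$ is an integer, $J=C_1A$, $r\ge J$, and $r^{n\Gamma^J}\le K$, then

$$
E_s(K,A)\ge rK^{-s/n}.
$$

The same statement holds for $E^0_s(K,A)$ whenever $s>2$.

These lemmas yield the main theorem.

***Theorem 1:*** *Let $n\ge2$ and $s>0$. There are positive constants $c$, $C$, $A_0$, depending only on $n$ and $s$, such that the following hold for all integers $K\ge2^n$ and $A\ge A_0$.*

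*1) If $s\le3$, then*

$$
cK^{-s/n}\le E_s(K,A)\le CK^{-s/n}. \tag{6}
$$

*2) If $3<s<2n$, then*

$$
cK^{-s/n+\exp(-CA)}\le E_s(K,A)\le CK^{-s/n+\exp(-cA)}. \tag{7}
$$

*In particular, as $K\to\infty$, order $\log\log K$ active rules are necessary and sufficient for error $O(K^{-s/n})$.*

*3) If $s\ge2n$, then $E_s(K,A)\ge cK^{-2}$. If also $A\ge C(\log K)^{n-1}$, then $E_s(K,A)\le CK^{-2}(\log K)^{3(n-1)}$.*

Since polynomials are dense in the continuous functions on $Q$, Theorem 1 implies the universal approximation theorem of [1] for $n\ge2$. It also shows that, with $A$ unrestricted, the exact approximation exponent of triangular systems is $\min(s/n,2)$. The upper bound in 3) is the classical sparse-grid bound [11], written as a fuzzy system.

A single table has exponent only $\min(s/n,2/n)$, even with unequal spacing. Indeed, one of its axes carries at most $K^{1/n}$ triangles. The output is therefore affine in that variable on an interval of length at least $cK^{-1/n}$, and its error for $\sum_jx_j^2$ is at least $cK^{-2/n}$.

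The second theorem shows what the division in (1) contributes.

***Theorem 2:*** *Under the hypotheses of Theorem 1, $E^0_s(K,A)$ satisfies the bounds (6) for $s\le2$ and the bounds (7) for $2<s<2n$.*

Thus, for $2<s\le3$ and any fixed $A\ge A_0$, requiring the firing strengths to have a constant sum loses a power of $K$.

The proofs of Lemmas 3 and 5 use only that the membership functions are continuous, nonnegative, and piecewise linear with a bounded number of breakpoints. Both theorems therefore remain true if trapezoids and positive rule weights are also admitted.

## IV. APPLICATION TO RULE COUNTS

The two applications in [1] have two and nine inputs. We evaluate the bounds in these dimensions as the tolerance $\varepsilon$ tends to zero. The counts are worst cases over $B^s$. They do not assert any smoothness of the particular maps in [1].

*Example 1:* Consider two-input control laws with Lipschitz second derivatives, so that $n=2$ and $s=3$. A single table needs order $\varepsilon^{-1}$ rules. By Theorem 1, order $\varepsilon^{-2/3}$ rules are necessary and sufficient, and the number of active rules can be kept independent of $\varepsilon$. By Theorem 2, reaching this rule count with a constant denominator takes order $\log\log(1/\varepsilon)$ active rules.

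*Example 2:* Consider nine-input predictors with $s=9$. A single table needs order $\varepsilon^{-9/2}$ rules. The procedure of Section II with $T=1$ uses $O(\varepsilon^{-1})$ rules and samples, and $O(\log\log(1/\varepsilon))$ active rules. The order of the rule count is optimal among triangular systems. At that rule count, so is the order of the number of active rules.

## V. CONCLUSION

For triangular membership functions, $n\ge2$, and smoothness $s<2n$, the universal approximation theorem has been replaced by two-sided bounds in both costs of a fuzzy system. The optimal error has order $K^{-s/n}$. It is attained:

1. by one table, for $s\le2$;
2. by a bounded number of active rules and a varying denominator, for $2<s\le3$;
3. by order $\log\log K$ active rules, and no smaller order, for $3<s<2n$.

Two gaps remain. The two constants multiplying $A$ in (7) have not been matched. For $s\ge2n$, the exponent $2$ is exact, but the logarithmic factor and the sharp dependence on $A$ are not determined.

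## APPENDIX I

### Proof of Lemma 1

In one variable and for $k\ge1$, $\Delta_ku$ is a sum of nonoverlapping triangles. Their coefficients are $-1/2$ times second differences of $u$ with step $2^{-k}$. Hence $\|\Delta_kg\|$ is bounded by the supremum of the absolute mixed second difference of $g$, with steps $h_j=2^{-k_j}$, in the variables for which $k_j\ge1$.

Order the variables so that $k_1\ge\dots\ge k_n$. Write $s=2q+\sigma$, with $q$ an integer, $0\le q<n$, and $0<\sigma\le2$.

A second difference in one of the first $q$ variables is $h_j^2$ times an average of a second derivative. The resulting derivative of order $2q$ has $\|\cdot\|_\sigma$ norm at most $\|g\|_s$. Its second difference in variable $q+1$ is therefore at most $Ch_{q+1}^\sigma\|g\|_s$. Each further difference costs a factor of at most four. Thus

$$
\|\Delta_kg\|\le C\,2^{-[2(k_1+\dots+k_q)+\sigma k_{q+1}]}\|g\|_s .
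$$

If $k_j=0$ for some $j\le q+1$, no difference is taken from variable $j$ onward, and the same bound follows from the bounds on the derivatives of order at most $2q$.

The expression in brackets is the maximum of $\alpha\cdot k$ over $\alpha\in[0,2]^n$ with $\sum_j\alpha_j=s$. The choice $\alpha=(\beta+\kappa,\beta,\dots,\beta,\beta-\kappa)$ shows that it is at least $\beta|k|+\kappa\omega(k)$. Q.E.D.

### Proof of Lemma 2

Consider $k\in\Lambda_p$ to which (3) applies. Since $\min_jk_j\le p$, we have $\omega(k)\ge v$, and so $|k|\le np-\theta v$. We claim that $|k'|\le np-3\theta v/4$. This is clear if $k'=k$. Otherwise there are two cases.

- If $p-2nv\ge p_0$, one coordinate of $k'$ equals $p-2nv$ and the others are below $p+2v$. Hence $|k'|\le np-2v$.
- If $p-2nv<p_0$, then $v>p/(4n)$. Hence $|k'|\le|k|+np_0\le np-\theta v+\theta v/4$.

This proves the claim. By (3), $k_j'\le\ell_j(k)\le k_j'+w$, and therefore

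$$
\ell(k)\ge k,\qquad \ell(k)\ge k^0,\qquad |\ell(k)|\le np-\theta v/4 .
$$

The first two inequalities also hold when $\ell(k)=(p+T,\dots,p+T)$.

The number $(k'_j-p)/w$ lies in $[-4n^2/\theta,\,4n/\theta]$. So each $v$ produces at most $C$ tables. As $v$ is a power of two in $[T,np]$, the bound on $L$ follows. The number of rules is at most

$$
2^{n+n(p+T)}+C\sum_v2^{np-\theta v/4}\le C2^{n(p+T)} .
$$

The inequalities for $\ell(k)$ show that $u_\ell\in V_\ell$. Table $\ell$ thus contributes $u_\ell$ to $N$ and $1$ to $D$. Every $k\le k^0$ belongs to $\Lambda_p$, and $I_{k^0}=\sum_{k\le k^0}\Delta_k$. Averaging (4) over the tables gives (5).

Let $\|g\|_s\le1$. By Lemma 1, $\sum_k\Delta_kg$ converges absolutely. Its sum is $g$, since its partial sums over cubes of indices are interpolants of $g$. At most $(2\omega+1)^n$ indices have a given value of $|k|$ and satisfy $\omega(k)=\omega$. Since $\beta\theta=\kappa/2$,

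$$
\|g-S_pg\|\le C\sum_{k\notin\Lambda_p}2^{-\beta(|k|+\theta\omega(k))}\,2^{-\kappa\omega(k)/2}
\le C2^{-\beta np}\sum_{\omega\ge0}(2\omega+1)^n2^{-\kappa\omega/2}\le C2^{-sp}.
$$

Finally, all bases are at most $2^{1-p_0}$. Also, because $L\le Cp$,

$$
\|u_\ell-g\|\le(L+1)\sum_{k\not\le k^0}\|\Delta_kg\|\le Cp\,2^{-\beta p_0/2}\le C2^{-cp}.
$$

Q.E.D.

### Proof of Lemma 3

The first bound uses an empty-box argument of the kind familiar from discrepancy theory [17]. Let $M=\lfloor3K^{1/n}\rfloor+1$, and take

$$
g(x)=cM^{-s}\prod_j\cos(2\pi Mx_j)\in B^s .
$$

Given $f\in F(K,A)$, mark for each rule the $3^n$ points whose $j$th coordinate is a breakpoint of its $j$th triangle for every $j$. Among the $M^n$ grid cubes of side $1/M$, one has no marked point in its interior. On this cube, each firing strength is affine in at least one variable.

Let $z$ be the lower corner of the cube. The mixed second difference of $N$ in all variables, at the points $z+\nu/(2M)$ with $\nu\in\{0,1,2\}^n$, is then zero. Its weights have signs $(-1)^{|\nu|}$, and $g$ takes the values $(-1)^{|\nu|}cM^{-s}$ at these points. If $\|g-f\|<cM^{-s}$, then $N$ has the same signs as $g$ there, because $D>0$. The difference would be positive, a contradiction.

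For the second bound, take $g=c(x_1-x_2)^2\in B^s$. Some interval of length $h\ge1/(3K+1)$ in $[0,1]$ has no breakpoint of any $m_1^i$ in its interior. Fix $x_2$ at its midpoint, and fix $x_3,\dots,x_n$.

On this interval, $f$ is a quotient of affine functions of $x_1$ with positive denominator, so it is monotone. The values of $g$ at the left end, midpoint, and right end are $ch^2/4$, $0$, and $ch^2/4$. Hence $\|g-f\|\ge ch^2/8$. Q.E.D.

### Proof of Lemma 4

As in Padé approximation, a quotient of affine functions can match a second derivative wherever the first derivative is not small. We produce such denominators with triangles of height one, and spend extra rules on the cubes where a first derivative is small.

*1) An auxiliary operator.* Given $b\ge1$, apply Lemma 2 with smoothness $s^*=7n/4$. Take the least $p\ge6$ with $2^{s^*p}\ge b$, and the power of two $T$ with $p/12<T\le p/6$. We obtain $L\le C$ tables with at most $C2^{7np/6}\le Cb^{2/3}$ rules in total. The operator $S=S_p$ reproduces multi-affine functions and satisfies

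$$
\|u-Su\|\le Cb^{-1}\|u\|_{s^*}. \tag{8}
$$

*2) Approximation of a quadratic.* Let $q$ be a polynomial of total degree at most two on $Q$, with second derivatives $q_{ij}$. Put

$$
\alpha_j=\partial_jq(0),\qquad \gamma_j=\sum_i|q_{ij}|,\qquad
\rho_j=\begin{cases}\gamma_j,&|\alpha_j|\le\gamma_j,\\ \gamma_j^2/|\alpha_j|,&|\alpha_j|>\gamma_j.\end{cases}
$$

Suppose that $\rho_j\le b\varepsilon$ for all $j$, where $b\ge1$. We construct a system in $F(Cb^{2/3},C)$ within $C\varepsilon$ of $q$.

For $-1<\lambda\le0$, put $\delta=|\lambda|/(1+|\lambda|)$ and

$$
w_\lambda(t)=1+t+\max\Big(0,\ 1-\frac t{1-\delta}\Big),\qquad 0\le t\le1 .
$$

For $0<\lambda<1$, put $w_\lambda(t)=w_{-\lambda}(1-t)$. In both cases $2-|\lambda|\le w_\lambda\le2$, and $w_\lambda-1$ is the sum of two triangles with peaks at $0$ and $1$. We call these two triangles the *ramps*.

If $\lambda\ne0$, then $w_\lambda$ has two affine pieces. The long piece has slope $\lambda$. The short piece has slope $\pm1$ and length at most $|\lambda|$. If $\lambda=0$, then $w_\lambda=2$, and we take the two halves of $[0,1]$ as its pieces.

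Choose $\lambda_j=-q_{jj}/\alpha_j$ if $|\alpha_j|>\gamma_j$, and $\lambda_j=0$ otherwise. Write $w_j=w_{\lambda_j}(x_j)$. On each piece, of length $h$ say, we claim that

$$
h^2\,|\partial_j^2(qw_j)|=h^2\,|q_{jj}w_j+2w_j'\,\partial_jq|\le6\rho_j . \tag{9}
$$

Note that $|\partial_jq-\alpha_j|\le\gamma_j$ on $Q$. There are three cases.

- If $\lambda_j=0$, the derivative is $2q_{jj}$, and either $q_{jj}=0$ or $\rho_j=\gamma_j$.
- On a long piece, the derivative equals $q_{jj}(w_j-2)+2\lambda_j(\partial_jq-\alpha_j)$. Its modulus is at most $3\gamma_j|\lambda_j|\le3\rho_j$.
- On a short piece, its modulus is at most $6|\alpha_j|$, while $h^2\le\gamma_j^2/\alpha_j^2$.

This proves (9).

Let $W=\prod_jw_j$ and $U=qW$, so that $1\le W\le2^n$. The pieces divide $Q$ into $2^n$ boxes. When one of them is rescaled to $Q$, $U$ becomes a polynomial $\tilde U$ of degree at most three in each variable. By (9), $\|\partial_j^2\tilde U\|\le Cb\varepsilon$ for all $j$, and so $\|\tilde U-I_0\tilde U\|\le Cb\varepsilon$. By equivalence of norms on polynomials of bounded degree, the same bound holds in $\|\cdot\|_{s^*}$. Then (8) gives $\|\tilde U-S\tilde U\|\le C\varepsilon$.

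For each selected table $\ell$, form the grid on $Q$ that divides each of the two pieces on axis $j$ into $2^{\ell_j}$ equal parts. Applying $\Delta_k$ to $U$ box by box gives a combination of global interpolants on such grids, with indices at most $k$. Applying $S$ box by box therefore gives a sum $\sum_\ell U_\ell$, where $U_\ell$ is continuous and piecewise multi-affine on grid $\ell$. We have shown that $\|U-\sum_\ell U_\ell\|\le C\varepsilon$.

For each $\ell$, give input $j$ the nodal triangles of grid $\ell$ together with the two ramps of $w_j$. These membership functions sum to $w_j$. Form one rule for every combination. A rule made only of nodal triangles receives the value of $LU_\ell$ at its node as output center. Every other rule receives $0$. Pooling over $\ell$ gives

$$
N=L\sum_\ell U_\ell,\qquad D=LW,\qquad \|q-N/D\|\le C\varepsilon .
$$

There are at most $5^n\sum_\ell2^{|\ell|}\le Cb^{2/3}$ rules, and at most $4^nL$ are active at a point. Each membership function has its peak in $[0,1]$ and takes the value $0$ or $1$ at each endpoint.

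*3) The total number of rules.* Let $H=1/M$, $\varepsilon=H^s$, and $\sigma=s-2\in(0,1]$. Divide $Q$ into cubes $z+HQ$. On each cube, let $q$ be the quadratic Taylor polynomial at $0$ of $x\mapsto g(z+Hx)$. Its error is at most $C\varepsilon$. Apply part 2) with $b_z=\max(1,\max_j\rho_j/\varepsilon)$. We show that

$$
\#\{z:b_z>t\}\le CM^n/t\qquad(t\ge1). \tag{10}
$$

Fix $j$, and put $u=\partial_jg$ and $G=\sum_i|\partial_iu|\le n$. Then $\alpha_j=Hu(z)$ and $\gamma_j=H^2G(z)$. Call $z$ *bad* if $\rho_j>t\varepsilon$. At a bad point, $G(z)>tH^\sigma$ and $|u(z)|\le H^{1-\sigma}G(z)^2/t$. Since $\sigma\le1$, it follows that

$$
H\le G(z)^{1/\sigma}/t,\qquad |u(z)|\le G(z)^{1+1/\sigma}/t . \tag{11}
$$

For a bad point $z$, let $R=R(z)=\frac13(G(z)/(2n))^{1/\sigma}\le1$. Within distance $3R$ of $z$ in $Q$, each $\partial_iu$ differs from its value at $z$ by at most $G(z)/(2n)$. On this neighborhood, therefore, $G\le3G(z)/2$, and some $\partial_iu$ has constant sign and modulus at least $G(z)/(2n)$.

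By (11), every bad point of the neighborhood satisfies $|u|\le CG(z)R/t$. On each line parallel to axis $i$, these points thus lie in an interval of length $CR/t$. Also $H\le CR/t$ by (11). So each line contains at most $CR/(tH)$ of them, and at most $C(R/H)^{n-1}$ lattice lines are involved. The neighborhood contains at most $C(R/H)^n/t$ bad points.

Select bad points greedily, in order of decreasing $R(z)$, so that their balls of radius $R(z)$ are disjoint. The tripled balls cover all bad points. Each selected ball meets $Q$ in volume at least $R(z)^n$, so $\sum R(z)^n\le1$ over the selected points. Summing over these points and over $j$ proves (10).

By (10), the total number of rules is at most

$$
C\sum_zb_z^{2/3}\le CM^n\Big(1+\sum_{i\ge0}2^{2i/3}2^{-i}\Big)\le CM^n .
$$

*4) Joining the cubes.* Transfer each local system $f_z=N_z/D_z$ to its cube. Whenever a triangle has its peak at an endpoint of the corresponding side, place its outer foot at distance $\eta=H^s/2$ from that endpoint.

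Let $\pi_z$ be the coordinatewise nearest-point projection onto the cube. Let $\chi_z$ be the product of the $n$ trapezoids that equal one on the sides of the cube and fall to zero at distance $\eta$. By the last sentence of part 2), each firing strength $\phi$ of this cube satisfies $\phi(x)=\chi_z(x)\phi(\pi_zx)$. Pooling all the rules gives

$$
f(x)=\frac{\sum_z\chi_z(x)D_z(\pi_zx)\,f_z(\pi_zx)}{\sum_z\chi_z(x)D_z(\pi_zx)} .
$$

The denominator is positive on $Q$. Since $\eta\le H/2$, at most $2^n$ cubes contribute at any point, so at most $C$ rules are active. Each contributing value $f_z(\pi_zx)$ is within $C\varepsilon+n\eta$ of $g(x)$, and hence so is their weighted average.

If distinct IF parts are desired, move the feet of the triangles inward by sufficiently small distinct amounts. This activates no new rule and changes $f$ arbitrarily little. Q.E.D.

### Proof of Lemma 5

Let $d=3$ for $E_s$ and $d=2$ for $E_s^0$, so that $s>d$. We show that a system with few active rules satisfies a fixed polynomial identity on many finite sets of points, while some $g\in B^s$ is far from satisfying it on most of them. The use of algebraic constraints to bound nonlinear approximation from below goes back to Vitushkin and Warren; see [18]. In this proof, the constants $C$ do not depend on $C_1$.

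*1) A polynomial identity.* Put $m=20n+1$ and

$$
X=\{0,\dots,m-1\}^n\times\{\tau\in\mathbb N^2:\tau_1+\tau_2\le d\}.
$$

Write elements of $X$ as $(\nu,\tau)$. Let $V\subset\mathbb R^X$ be spanned by two kinds of arrays:

- those that, for each fixed $\nu$, are linear combinations of $1,\tau_1,\tau_2,\tau_1\tau_2$;
- those that, for some $j$, are affine in $\nu_j$ whenever the other indices are fixed.

Then $\dim V\le4m^n+20nm^{n-1}<5m^n$.

If $d=3$, then $|X|=10m^n>2\dim V$. The entries of the entrywise quotient $v/v'$, for $v,v'\in V$, are $|X|$ rational functions of $2\dim V$ variables, so they are algebraically dependent. Fix a nonzero polynomial $\Phi$ on $\mathbb R^X$ such that $\Phi(v/v')=0$ whenever $v'$ has no zero entry.

If $d=2$, then $|X|=6m^n>\dim V$. Let $\Phi$ be a nonzero linear form vanishing on $V$.

In both cases $\Phi$ depends only on $n$.

*2) Random test points.* Put

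$$
H=K^{-1/n},\qquad \zeta=\frac{2d+3}{s-d},\qquad \Gamma=1+(n-1)(\zeta+1),\qquad r_k=r^{\Gamma^k}.
$$

For $0\le k<J$, define a coarse scale $a_k=Hr_k^\zeta$ and a fine scale $h_k=Hr_k^{-2}$. They satisfy

$$
a_k^{s-d}h_k^d=H^sr_k^3 . \tag{12}
$$

The hypothesis gives $Hr_J\le1$, so $a_kr_k\le Hr_{k+1}\le1$. Taking $C_1\ge4m$, we have $ma_k\le1/4$ and $h_k\le a_k/12$.

A *test* is drawn as follows. Choose $k$ uniformly in $\{0,\dots,J-1\}$. Given $k$, choose independently $\mu$ uniformly in $\{0,\dots,\lfloor1/(2a_k)\rfloor-1\}^n$ and $t$ uniformly in $[1/4,1/2]^n$. The test points are

$$
x_{\nu,\tau}=a_k(\mu+\nu+t)+h_k(\tau_1,\tau_2,0,\dots,0),\qquad(\nu,\tau)\in X .
$$

The point $x_{\nu,\tau}$ lies in $a_k(\mu+\nu+[1/4,3/4]^n)$, which is inside $(0,1)^n$. Given $k$, its probability density is at most $16^n$. For a function $u$ on $Q$, let $[u]\in\mathbb R^X$ be the array of its values at the test points.

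*3) Every system satisfies the identity on at least half of the tests.* Fix $f=N/D\in F(K,A)$, with $D$ constant if $d=2$. Cut the support of each rule at the peaks of its triangles and intersect with $(0,1)^n$. This gives at most $2^nK$ nonempty open boxes, counted with multiplicity, which we call *cells*. On each cell, its rule is active and has multi-affine firing strength. By AS.3, the volumes of the cells sum to at most $A$.

Given $k$, place each cell in the first of the following classes that applies.

- *Small:* its volume is below $H^n/r$. These cells have total volume at most $2^n/r$.
- *Critical:* its shortest side lies in $[H/r_{k+1},H/r_k)$. A cell is critical for at most one $k$, so their total volume, averaged over $k$, is at most $A/J$.
- *Thick:* its shortest side is at least $H/r_k=h_kr_k$.
- *Long:* all remaining cells.

A long cell has volume at least $H^n/r_k$ and a side shorter than $H/r_{k+1}$. Its longest side is therefore at least

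$$
Hr_k^{(\Gamma-1)/(n-1)}=a_kr_k .
$$

Fix one longest side for each long cell.

Let $Z_k$ consist of the boundaries of all cells, the small cells, the critical cells, and two kinds of margins. The margin of a thick cell is the set of its points within $3h_k$ of its boundary. The margin of a long cell is the set of its points within $ma_k$ of either face perpendicular to the chosen side. The volume of $Z_k$, averaged over $k$, is at most

$$
\frac{2^n}r+\frac AJ+\frac{(6n+2m)A}{r}\le\frac{C}{C_1}.
$$

The probability that some test point falls in $Z_k$ is thus at most $16^n|X|\,C/C_1$. This is at most $1/2$ for large $C_1$.

Suppose that no test point is in $Z_k$. A thick cell containing $x_{\nu,\tau}$ contains all test points with the same $\nu$. Its contributions to $[N]$ and $[D]$ are therefore arrays of the first kind in part 1).

A long cell with chosen direction $j$ that contains $x_{\nu,\tau}$ contains all test points obtained by changing $\nu_j$. Its contributions are arrays of the second kind. No other cell contributes. Hence $[N],[D]\in V$, and

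$$
\Pr\{\Phi([f])=0\}\ge1/2 . \tag{13}
$$

*4) A target far from the identity.* Fix a smooth function $\chi$, supported in $(0,1)^n$ and equal to one on $[1/4,3/4]^n$. Let $P_{k,\mu}$ be polynomials of total degree at most $d$ in the first two variables, with all coefficients independent and uniform on $[-1,1]$. Define on $Q$

$$
g(x)=\frac{c_0}{J}\sum_{k=0}^{J-1}a_k^s\sum_{\mu\in\mathbb Z^n}(\chi P_{k,\mu})\Big(\frac x{a_k}-\mu\Big).
$$

For each $k$, the terms have disjoint supports and $a_k\le1$. The inner sum times $a_k^s$ therefore has $\|\cdot\|_s$ norm at most $C$. For a small constant $c_0$ depending only on $n$ and $s$, every realization of $g$ lies in $B^s$.

Fix a test $(k,\mu,t)$. Condition on all coefficients except those of the $m^n$ polynomials $P_{k,\mu+\nu}$. The latter form a vector $\xi$ that is uniform on $[-1,1]^{|X|}$, and

$$
[g]=y_0+\frac{c_0a_k^s}{J}\,\mathcal M\xi ,
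$$

where $y_0$ is fixed and $\mathcal M$ is block diagonal. Each block evaluates a polynomial of total degree at most $d$ at the points $(t_1,t_2)+(h_k/a_k)\tau$. These points determine the polynomial uniquely. Their Lagrange polynomials are translates and dilates of fixed ones, so their coefficients are at most $C(a_k/h_k)^d$. Thus $\|\mathcal M^{-1}\|_\infty\le C(a_k/h_k)^d$.

Say that the test is *weak* for $g$ if $[g]$ is within distance $rH^s$ of a zero of $\Phi$. In that case, by (12) and $J\le r\le r_k$, the vector $\xi$ is within distance

$$
\frac{CJrH^s}{a_k^{s-d}h_k^d}=\frac{CJr}{r_k^3}\le\frac C{C_1}
$$

of a zero of the polynomial $\Psi(\xi)=\Phi(y_0+c_0a_k^s\mathcal M\xi/J)$. This polynomial is nonzero and has degree at most $\deg\Phi$.

Normalize $\Psi$ so that its maximum modulus on $[-1,1]^{|X|}$ is one. The polynomials of degree at most $\deg\Phi$ with this normalization form a compact family. Their gradients are uniformly bounded on $[-2,2]^{|X|}$. So, for large $C_1$, a weak test implies $|\Psi(\xi)|\le C/C_1$.

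The probability that $|\Psi(\xi)|\le\eta$ tends to zero with $\eta$, uniformly over the family. Otherwise a convergent subsequence would give a nonzero polynomial vanishing on a set of positive measure. We may therefore fix $C_1$, depending only on $n$ and $s$, so that each test is weak with probability at most $1/4$.

By Fubini's theorem, there is one $g\in B^s$ for which a random test is weak with probability at most $1/4$. For this $g$ and any admissible $f$, (13) provides a test that is not weak and satisfies $\Phi([f])=0$. At one of its points, $|g-f|>rH^s=rK^{-s/n}$. Q.E.D.

### Proof of Theorems 1 and 2

We have $E_s\le E_s^0$. Also $E_s^0\le1$ for $K,A\ge2^n$, by taking table $0$ with zero output centers. Bounded values of $K$ can thus be absorbed into the constants of the upper bounds.

*Lower bounds.* Lemma 3 gives the lower bounds in (6) and in part 3) of Theorem 1.

For (7), put $J=C_1A$ and $r=K^{1/(n\Gamma^J)}$. If $r\ge J$, Lemma 5 bounds the error below by $rK^{-s/n}$. If $r<J$, then $r^{1/J}\le2$, and we use Lemma 3. In both cases the error is at least

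$$
c\,r^{1/J}K^{-s/n}=cK^{-s/n+1/(nJ\Gamma^J)}\ge cK^{-s/n+\exp(-CA)} .
$$

This applies to $E_s$ for $s>3$ and to $E_s^0$ for $s>2$.

*Upper bound in (6).* For $s\le2$, interpolate $g$ on one uniform table with $M+1$ triangles per input. The error is at most $CM^{-s}$, by the one-variable estimate applied to each variable in turn, and $D=1$. For $2<s\le3$, use Lemma 4, which is needed only for Theorem 1. In each case take $M$ as large as $K$ permits.

*Upper bound in (7).* Let $0<s<2n$. By Lemma 2, there is a constant $C_2\ge1$ such that the procedure uses at most $C_22^{n(p+T)}$ rules, of which at most $C_2(1+\log_2(p/T))$ are active. Put

$$
P=\lfloor n^{-1}\log_2(K/C_2)\rfloor,\qquad a=A/C_2-1 .
$$

We may assume that $P\ge2$, and that $A_0$ is large enough to give $a\ge2$.

Let $T$ be the least power of two with $T\ge\max(1,2^{-a}P)$, and let $p=P-T$. Then $T\le\max(1,2^{1-a}P)\le P/2$, so $T\le p$, and also $\log_2(p/T)\le a$. The resulting system lies in $F(K,A)$ and has constant denominator. Since $s/n<2$, its error is at most

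$$
C2^{-sP}2^{sT}\le CK^{-s/n+2^{2-a}}\le CK^{-s/n+\exp(-cA)},
$$

provided $A_0$ is large enough.

*The number of active rules.* If $A\ge c^{-1}\log\log K$, the upper bound in (7) is $O(K^{-s/n})$. Conversely, if the error is $O(K^{-s/n})$, the lower bound forces $\exp(-CA)\log K=O(1)$. Hence $A\ge C^{-1}\log\log K-O(1)$.

*Upper bound for $s\ge2n$.* For an integer $t\ge0$, use the $L\le(t+1)^{n-1}$ tables with $|\ell|=t$. Assign each $k$ with $|k|\le t$ to one such table $\ell(k)\ge k$. Give table $\ell$ the nodal values of $L\sum_{\ell(k)=\ell}\Delta_kg$ as output centers. The pooled output is $\sum_{|k|\le t}\Delta_kg$. By Lemma 1 with smoothness $2n$, its error is at most

$$
C\sum_{|k|>t}4^{-|k|}\le C4^{-t}(t+1)^{n-1}.
$$

Take the largest $t$ with $2^{n+t}(t+1)^{n-1}\le K$. Then there are at most $K$ rules, at most $C(\log K)^{n-1}$ are active, and $2^{-t}\le C(\log K)^{n-1}/K$. The error is at most $CK^{-2}(\log K)^{3(n-1)}$. Q.E.D.
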